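# Near-Optimal Vector-Quantized Codecs Have Reconstructible Features for Every Bounded-Density Image Source, at Almost All Feature Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updating a vector quantization (VQ)-based semantic communication module by feature reconstruction (FR) presumes that the FR loss is informative about the image reconstruction error. We prove such a relation without assuming independent pixels, stationarity, or ergodicity. Take any distribution on $[0,1]^n$ with density at most $e^{\kappa n}$. Let a codec send $m=\Theta(n)$ features from a fixed finite codebook over a memoryless channel with distinguishable inputs and finite information variance. Let $D$ be its mean squared error, and let $\mathsf F$ be the expected fraction of features that change under posterior-sampling decoding followed by re-encoding. We show that
$$D\ \ge\ D^*(m+\ell)+\gamma(\mathsf F)\sqrt{\ell/n}-O(n^{-1/3}),\qquad n^{2/3}\lesssim \ell\le n,$$
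where $D^*(m+\ell)$ is the least distortion attainable with $m+\ell$ features. In general $\gamma(\mathsf F)=(\mathsf F/2)^{O(1/\mathsf F)}$, which is tight up to a logarithmic factor in the exponent. For every distribution of uniformly dequantized digital images, $\gamma(\mathsf F)=\Omega(\mathsf F^3)$. Hence, at all but a vanishing fraction of feature lengths, every asymptotically optimal codec has vanishing FR loss: its encoder must be an error-correcting code. The reverse implication is false.

**Index Terms.** Semantic communication, joint source-channel coding, vector quantization, feature reconstruction, separation theorem.

## I. Introduction

Image semantic communication replaces separate compression and error correction by an autoencoder trained for joint source-channel coding (JSCC). In digital versions, the encoder output is quantized with a fixed codebook, and each codeword is sent as a modulation symbol [2]. Training minimizes image distortion. It does not ask that the receiver be able to recover the transmitted features.

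Huh, Kim, and Choi [1] add this request in their federated learning framework, FedSFR. Clients with poor uplinks upload quantized features. The server passes them through an emulated channel, the decoder, and the encoder, and penalizes the resulting change. The server can do this without seeing any image. The method raises a basic question: what does the ability to reconstruct features have to do with the ability to reconstruct images?

Classical examples suggest that the two are unrelated. Sending a Gaussian source uncoded over a Gaussian channel, or fair bits uncoded over a binary symmetric channel, is exactly optimal [6]. In neither case can the receiver recover the channel input.

We show that the picture changes when a continuous source meets a finite codebook. A non-negligible FR loss then lets one build a strictly better codec, whatever the dependence among pixels, except possibly at a small fraction of feature lengths. Allowing arbitrary dependence matters here. Images have strongly dependent pixels, and a mixture of heterogeneous client distributions is generally not ergodic.

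### A. Related Works

*1) Feature Reconstruction Approach:* In [1], a small FR loss is linked to a small image error in two ways. One is a linearization, simplified by assuming an independent Gaussian Jacobian. The other is a Lipschitz bound with an additive term that the FR loss does not control. Later work adds differential privacy [3] and controls the FR update [4]. Whether digital JSCC should be preferred to separate coding is described as unresolved in the survey [5].

*2) Information-Theoretic Approach:* Gastpar, Rimoldi, and Vetterli [6] give matching conditions for a code to be exactly optimal. Shamai and Verdú [7] describe the statistics of codes already assumed to be reliable. Robustness to channel quality is studied for memoryless Gaussian sources in [8], [9]. Finite-blocklength asymptotics for memoryless sources are obtained in [10] for excess distortion, and in [11] for the expected distortion of a binary source. We know of no published result that derives decodability of the channel input from near-optimal distortion for general continuous sources.

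*3) Proof Techniques:* We use the innovations theorem [12], the I-MMSE identity [13], and Gebelein's inequality [14]. Extracting a Gaussian vector from a gradual noisy observation follows stochastic localization and martingale embedding [15], [16]. Maximizing correlation under an information budget is the subject of [17]. The conditional copy in Lemma 2 is the device of [18], and the rejection sampling in Lemma 1 is in the spirit of [19]. The use of I-MMSE in Theorem 3(c) follows its use for good channel codes in [20]. The new step is to correlate the quantization error with the channel noise, inside each quantization cell.

### B. Contributions

- We prove an inequality between image distortion and FR loss for every bounded-density source and every VQ codec with $\Theta(n)$ features (Theorem 1). Its constants do not depend on the image size.
- We deduce that near-optimal codecs have small FR loss at all but a small fraction of feature lengths (Theorem 2).
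- For stationary ergodic sources in our class, no bandwidth ratio is exceptional. Asymptotically optimal encoders are capacity-achieving codes in the symbol-error sense, and they gain nothing from a better channel. Over the soft-output Gaussian channel they also have a cliff (Theorem 3).
- We show that the general bound is nearly tight, that it fails without a density, and that features alone cannot certify good images (Propositions 3 and 4).

## II. System Model

Logarithms are natural. We write $h$ for differential entropy, $d_H$ for Hamming distance, $N$ for an independent standard Gaussian vector, and $\theta=n^{-1/3}$.

### A. Image Semantic Communication

An image is a random vector $X\in[0,1]^n$ with law $P_X$. An encoder $f$, possibly randomized, maps it to indices $Y\in[1{:}M]^m$ into a fixed codebook of size $M\ge2$. For a fixed $\rho\ge1$, we consider feature lengths $n/\rho\le m\le\rho n$.

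The indices pass through a memoryless channel with output laws $W_1,\dots,W_M$ on a standard Borel space, producing $Z$. A decoder returns $g(Z)\in[0,1]^n$. The distortion is
$$D=\mathbb E\,d(X,g(Z)),\qquad d(x,a)=\|x-a\|_2^2/n .$$
For any $m\ge 1$, let $D^*(m)$ be the infimum of $D$ over all measurable codecs with $m$ features. It is nonincreasing and at most $1/4$.

We assume that the laws $W_a$ are distinct, so that
$$B=\min\Big\{1,\ \min_{a\ne b}\Big(-\ln\int\sqrt{dW_a\,dW_b}\Big)\Big\}>0 .$$
Let $C>0$ be the capacity and $Q$ the capacity-achieving output law. Then $\mathsf{KLD}(W_a\|Q)\le C$ for all $a$, with equality on the support of an optimal input [21]. We also assume
$$v=\max_a\mathrm{Var}_{W_a}\big[\ln (dW_a/dQ)\big]<\infty .$$
The variance is finite for every finite output alphabet, including the hard detection of [1]. It is also finite for soft outputs of the additive white Gaussian noise (AWGN) channel, with or without independent Rayleigh fading known to the receiver.

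### B. Feature Reconstruction

Let $Y'$ be drawn from $P_{Y|Z}$, independently of $Y$ given $Z$. The **FR loss** is
$$\mathsf F=\frac1m\,\mathbb E\,d_H(Y,Y').$$
For a deterministic encoder, $Y'=f(X')$ with $X'\sim P_{X|Z}$. This is the channel–decoder–encoder pipeline of [1], with a posterior-sampling decoder and a final quantization. For distinct codewords, the mean squared error between the quantized features equals $\mathsf F$ up to codebook-dependent factors. Note that $\mathsf F$ depends only on the channel and the law of $Y$.

The next proposition explains this choice of decoder. Let $\mathsf P$ be the least symbol error rate of any estimate of $Y$ from $Z$.

**Proposition 1.** *We have $\mathsf P\le\mathsf F\le2\mathsf P$. Suppose $X$ has a density and $f$ is deterministic. For any estimator $\hat y(z)$, there is a codec $(\tilde f,\tilde g)$ with $\tilde f(X)=f(X)$ almost surely, $\tilde g$ arbitrarily close to $g$ uniformly, and $\tilde f\circ\tilde g=\hat y$.*

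*Proof.* Each symbol posterior $p$ satisfies $1-\max_a p_a\le1-\sum_ap_a^2\le2(1-\max_a p_a)$. For the second claim, choose disjoint countable dense sets $S_y\subset[0,1]^n$, one for each $y$. Put $\tilde f=y$ on $S_y$ and $\tilde f=f$ elsewhere. Let $\tilde g(z)$ be the first point of $S_{\hat y(z)}$ within the required distance of $g(z)$. ∎

Thus distortion cannot control $f\circ g$ itself, which can be altered at arbitrarily small cost. Up to a factor of two, $\mathsf F$ is the least loss that such alterations can reach.

### C. Image Sources

**Assumption 1.** $X$ has a density bounded by $e^{\kappa n}$.

Assumption 1 is in force throughout. The following one is used only where stated.

**Assumption 2.** For some $\beta>0$, $h(X+\sigma N)-h(X)\le\beta n\sigma$ for all $\sigma\in(0,1]$.

**Proposition 2.** *Let $J$ have any distribution on $\{0,\dots,q-1\}^n$, and let $U$ be independent and uniform on $[0,1]^n$. The dequantized image $X=(J+U)/q$ satisfies both assumptions, with $\kappa=\ln q$ and $\beta=3q$.*

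*Proof.* The density is at most $q^n$. By data processing,
$$h(X+\sigma N)-h(X)=I(N;X+\sigma N)\le I(N;U+q\sigma N)=n\,h(U_1+q\sigma N_1).$$
Put $s=q\sigma$. Bound the last entropy by the cross-entropy against the density $e^{-\mathrm{dist}(u,[0,1])/s}/(1+2s)$. This gives at most $\ln(1+2s)+2s\int_0^\infty\mathbb E(N_1-w)^+dw\le 2s+s/2$. ∎

In particular, any mixture of client datasets of dequantized 8-bit images is covered, with the same constants.

Below, $K$ and $c$ are positive constants that may change from line to line. They depend only on $\kappa,\rho,M$, on lower bounds for $B$ and $C$, on an upper bound for $v$, and, under Assumption 2, on $\beta$. We call an integer $\ell$ **admissible** if
$$10n^{2/3}/C\le\ell\le n .$$

## III. Proposed Codec Improvement Procedure

Given a codec with a large FR loss, we blur its reconstruction slightly. At least one of two things happens.

1. The blur removes much information about the features. That information was of little use to the image, so the capacity spent on it can be reused.
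2. The blurred image still carries much information about the channel noise. This fluctuation is independent of the image given $Y$. Making it slightly correlated with the quantization error reduces distortion to first order, at a second-order cost in rate.

The lemmas below make this precise. In all of them $\ell$ is admissible. A variable is *generated from $Z$* if it is a function of $Z$ and independent randomness.

### A. From Couplings to Codecs

**Lemma 1.** *Let $X\sim P_X$ and $A\in[0,1]^n$ be jointly distributed. Suppose an event $\mathcal G$ and a probability measure $\nu$ satisfy*
$$\mathbb P\big((X,A)\in\cdot\,,\ \mathcal G\big)\le e^{(m+\ell/2)C}\,(P_X\otimes\nu)(\cdot).$$
*Then $D^*(m+\ell)\le\mathbb E\,d(X,A)+2\mathbb P(\mathcal G^c)+K\theta$.*

*Proof.* See Appendix C. ∎

### B. Two Causes of Feature Reconstruction Loss

**Lemma 2.** *If $V$ is generated from $Z$, then*
$$Bm\,\mathsf F\le I(Y;Z|V)+I(V;Z|Y).$$

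*Proof.* Take $Y,Y',V$ conditionally independent given $Z$. For any three laws, Jensen's inequality gives
$$\mathsf{KLD}(P\|P_1)+\mathsf{KLD}(P\|P_2)\ge-2\ln\int\sqrt{dP_1\,dP_2}.$$
Apply this to $P=P_{Z|Y,Y'}$, with $P_1$ and $P_2$ the channel output laws for inputs $Y$ and $Y'$. Averaging gives $I(Z;Y'|Y)+I(Z;Y|Y')\ge2Bm\mathsf F$. The two terms are equal by symmetry. Next,
$$I(Z;Y'|Y)\le I(Z;V|Y)+I(Z;Y'|Y,V).$$
The last term equals $H(Y'|Y,V)-H(Y'|Z)$. This is at most $H(Y'|V)-H(Y'|Z)=I(Y;Z|V)$. ∎

### C. Reusing Spare Capacity

**Lemma 3.** *There is $c_0\in(0,1]$, depending only on $\kappa,\rho,M$, such that for every $V$ generated from $Z$ and every reconstruction $a(V)\in[0,1]^n$,*
$$D^*(m+\ell)\le\mathbb E\,d(X,a(V))-c_0\,\frac{mC-I(X;V)}n+K\theta .$$

*Proof.* See Appendix C. ∎

### D. Correlating Quantization Error with Channel Noise

A finite codebook removes at most $m\ln M$ nats of entropy from the image. At some scale, therefore, what remains unknown given $Y$ is close to an isotropic Gaussian vector. Define
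$$\Gamma(\sigma)=h(X+\sigma N|Y)-h(X|Y).$$

**Lemma 4.** *For each $\sigma\in(0,1]$ one can generate $(\bar X,G)$ from $(X,Y)$ so that $\mathbb E[X|Y,\bar X]=\bar X$ and $G$ is standard Gaussian and independent of $(Y,\bar X)$. The relative error*
$$\zeta(\sigma)=\frac{\mathbb E\|X-\bar X-\sigma G\|_2^2}{n\sigma^2}$$
*satisfies $\zeta(\sigma)\le4\Gamma(\sigma)/n$. Moreover, for every $u>0$, some $\sigma\in[e^{-u},1]$ has $\zeta(\sigma)\le K/u$.*

*Proof.* See Appendix D. ∎

To measure how channel noise moves the reconstruction $A=g(Z)$, put
$$\mu_A(t)=\mathbb E\big\|A-\mathbb E[A\,|\,Y,\sqrt t A+N]\big\|_2^2,\qquad \phi(T)=\sup_{0<t\le T}\frac{t\,\mu_A(t)}n\le1 .$$

**Lemma 5.** *If $\zeta(\sigma)\le\phi(T)/64$, then*
$$D^*(m+\ell)\le D-c\,\frac{\sigma\,\phi(T)}{\sqrt T}\sqrt{\frac\ell n}+K\theta .$$

*Proof.* See Appendix D. ∎

## IV. From Image Reconstruction to Feature Reconstruction

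**Theorem 1.** *Under Assumption 1, every codec with $n/\rho\le m\le\rho n$ satisfies, for every admissible $\ell$,*
$$D\ \ge\ D^*(m+\ell)+\gamma(\mathsf F)\sqrt{\ell/n}-Kn^{-1/3},\tag{1}$$
*where $\gamma(x)=(x/2)^{K/x}$ and $\gamma(0)=0$. If Assumption 2 also holds, one may take $\gamma(x)=x^3/K$.*

*Proof.* See Appendix A. ∎

The square root is what makes (1) useful. Since $D^*$ is bounded and monotone, $\ell$ extra features are worth only $O(\ell/n)$ at a typical length. A gain of order $\sqrt{\ell/n}$ must therefore come from a defect of the original codec.

**Theorem 2.** *Under Assumption 1, let $Kn^{-1/3}\le\delta\le1/20$. For all but at most $\delta^{1/4}n$ lengths $m\in[n/\rho,\rho n]$, every codec with $D\le D^*(m)+\delta$ has*
$$\mathsf F\le K\,\frac{\ln\ln(1/\delta)}{\ln(1/\delta)} .$$
*If Assumption 2 also holds, then $\mathsf F\le K\delta^{1/12}$.*

*Proof.* Take $\ell=\lceil\delta n\rceil$, which is admissible. By telescoping,
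$$\sum_{m\ge1}\big[D^*(m)-D^*(m+\ell)\big]\le\ell/4\le\delta n .$$
So at most $\delta^{1/4}n$ terms exceed $\delta^{3/4}$. At every other length, (1) gives $\gamma(\mathsf F)\sqrt\delta\le\delta+\delta^{3/4}+\delta$. Hence $\gamma(\mathsf F)\le3\delta^{1/4}$, and inverting $\gamma$ gives both bounds. ∎

For example, take any distribution of dequantized 8-bit images. Outside $O(n^{11/12})$ lengths, every minimizer of the image reconstruction error has $\mathsf F=O(n^{-1/36})$.

We next describe optimal encoders asymptotically. Consider a sequence of sources and lengths $m_n$, with $\kappa$, $\rho$, and the channel fixed. Call it **regular** if, for some $L\ge1$ and all $u\in(0,1]$,
$$\limsup_{n\to\infty}\big[D_n^*(m_n)-D_n^*(m_n+\lceil un\rceil)\big]\le Lu .\tag{2}$$

A stationary ergodic source is regular whenever $m_n/n\to\alpha>0$. Indeed, the source-channel coding theorem gives $D_n^*(m_n)\to D_X(\alpha C)$, where the distortion-rate function $D_X$ is finite, nonincreasing, and convex [22].

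**Theorem 3.** *For a regular sequence satisfying Assumption 1, let codecs have $D_n-D_n^*(m_n)\to0$.*

*(a) The features are reconstructible and have rate $C$: $\mathsf F_n\to0$ and $H(Y)/m_n\to C$.*

*(b) A noiseless channel would not help these encoders: $\mathbb E\,d(X,\mathbb E[X|Y])\ge D_n^*(m_n)-o(1)$.*

*(c) Suppose the channel is soft-output AWGN, $Z_i=\sqrt\omega\,\mathbf c_{Y_i}+N_i$, with distinct codewords $\mathbf c_a\in\mathbb R^2$. There is $\delta_0>0$ such that, at every fixed $\omega'<\omega$, the same encoders with any decoders have distortion at least $D_n^*(m_n)+\delta_0-o(1)$.*

*Proof.* See Appendix B. ∎

Shannon's theorem says that a good quantizer followed by a good channel code is sufficient. By Theorem 3, an asymptotically optimal VQ encoder is necessarily both. In part (c), $\delta_0$ does not shrink as $\omega'\uparrow\omega$. In that setting, smooth degradation and asymptotic optimality are incompatible.

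## V. Tightness and Counterexamples

**Tightness of the general bound.** The exponential dependence on $1/\mathsf F$ in Theorem 1 cannot be removed.

**Proposition 3.** *There are a binary symmetric channel and constants $\rho,c$ with the following property. Any nondecreasing $\gamma$ for which (1) holds under Assumption 1 with $\kappa=1$ satisfies $\gamma(x)\le5e^{-c/x}$ for all small $x$. Without Assumption 1, (1) fails for every $\gamma$ that is positive on $(0,1]$.*

*Proof.* Let the crossover probability be $p<1/2$, and put $\lambda=\frac1{1-2p}\ln\frac{1-p}p\ge2$. For a scalar source $S$, let
$$\Phi(S)=\inf_A\{I(S;A)+\lambda\,\mathbb E(S-A)^2\}.$$
For a fair bit with posterior $\pi$, the cost is $\ln2-h_2(\pi)+\lambda\pi(1-\pi)$, where $h_2$ is binary entropy. Its power series shows that it is convex in $(1-2\pi)^2$, and it is stationary at $\pi=p$. Hence $\Phi=C+\lambda p(1-p)$ for a fair bit.

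For a uniform pixel, $\Phi=R_u+\lambda D_u$ at some point $(R_u,D_u)$ of its rate-distortion curve. Fix $p$ so small that $\ln2+\lambda/48<\lambda/12$. This forces $R_u>0$.

For $0<\alpha\le1/2$, put $w=e^{-1/\alpha}$ and $k=\lfloor\alpha n\rfloor$. Take independent pixels, $k$ of them uniform on $[0,w]\cup[1-w,1]$ and the others uniform on $[0,1]$. The density is at most $e^n$.

Send the leading bits of the first $k$ pixels uncoded, and decode each to $p$ or $1-p$. Send the other pixels by separate coding in $\lceil(n-k)R_u/C\rceil$ channel uses. Then $m/n$ stays in a fixed compact subset of $(0,\infty)$, and for large $n$,
$$\mathsf F\ge2p(1-p)k/m\ge c\alpha,\qquad D\le\alpha p(1-p)+(1-\alpha)D_u+2w+o(1).$$

For independent pixels, Shannon's converse reads $(m+\ell)C+\lambda nD^*(m+\ell)\ge\sum_i\Phi(X_i)$. Rounding one of the first $k$ pixels to its bit changes its squared error by at most $2w$. Therefore
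$$D\le D^*(m+\ell)+4w+\ell/n+o(1).$$
With $\ell=\lceil wn\rceil$, (1) gives $\gamma(c\alpha)\le5\sqrt w=5e^{-1/(2\alpha)}$.

Finally, take $n$ fair bits sent uncoded. Then $\mathsf F=2p(1-p)$ and $D\le D^*(n+\ell)+\ell/n$. This contradicts (1) when $\ell/n$ is a small constant and $n$ is large. ∎

**Failure of the reverse implication.** A server holding only features can detect a suboptimal codec through Theorem 2. Without further information on the encoder, it cannot recognize a good one.

**Proposition 4.** *Let $X$ have a density, let $\pi$ be any law on $[1{:}M]^m$, and let $\varepsilon>0$. Some deterministic encoder has $Y\sim\pi$ and, for every decoder, $D\ge\mathbb E\,d(X,\mathbb EX)-\varepsilon$.*

*Proof.* Partition $[0,1]^n$ into cubes of side $w\le\sqrt\varepsilon$. Since $P_X$ has no atoms, we can split the mass of each cube among the indices in the proportions $\pi$. Then $Y$ is independent of the cube containing $X$, so $\mathbb E\|\mathbb E[X|Y]-\mathbb EX\|_2^2\le nw^2$. No decoder does better than $\mathbb E[X|Y]$. ∎

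Taking $\pi$ to be the feature law of an optimal codec gives a useless encoder with exactly the same FR loss.

## VI. Conclusion

For bounded-density image sources and a fixed finite codebook, reconstructible features are necessary for near-optimal mean squared error at almost all feature lengths. They are not sufficient. This holds for arbitrary dependence among pixels and arbitrary mixtures of client distributions.

The results have three limits. Optimality is measured against all codecs, so nothing is claimed about the best network of a fixed architecture. The constants are exponentially small in $\kappa$ and $\rho\ln M$, so the bounds are not numerical predictions for small images. We also leave open the exceptional lengths in Theorem 2 and the best power of $\mathsf F$ under Assumption 2.

## Appendix A: Proof of Theorem 1

If $\mathsf F=0$, the claim follows from monotonicity of $D^*$. Otherwise put
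$$\Lambda=\ln\frac2{\mathsf F},\qquad\tau=\frac{B\mathsf F}{2\rho},\qquad T=\frac2{c_0\tau},\qquad A=g(Z),\qquad V=A+T^{-1/2}N .$$
Since $m\ge n/\rho$, Lemma 2 shows that $I(Y;Z|V)\ge\tau n$ or $I(V;Z|Y)\ge\tau n$.

**Case 1: $I(Y;Z|V)\ge\tau n$.** Then
$$mC-I(X;V)\ge I(Y;Z)-I(Y;V)\ge\tau n .$$
Let $a(V)$ be the projection of $V$ onto $[0,1]^n$. Its distortion is at most $D+1/T$. Lemma 3 gives
$$D^*(m+\ell)\le D-c_0\tau/2+K\theta .$$
The gain is at least $c\mathsf F$, and $\ell\le n$. This proves both forms of (1).

**Case 2: $I(V;Z|Y)\ge\tau n$.** By the I-MMSE identity (8) and $\mu_A\le n/4$,
$$2\tau n\le\int_0^T\mu_A(t)\,dt\le\frac{\tau n}4+n\,\phi(T)\ln\frac T\tau .$$
Hence
$$\phi(T)\ge\phi_0:=\frac{\tau}{\ln(T/\tau)}\ge\frac{c\mathsf F}{\Lambda}.$$
Lemma 4 provides $\sigma\ge e^{-K/\phi_0}$ with $\zeta(\sigma)\le\phi_0/64$. Lemma 5 then gives (1) with coefficient
$$c\,e^{-K/\phi_0}\phi_0T^{-1/2}\ge(\mathsf F/2)^{K/\mathsf F}.$$

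**Case 2 under Assumption 2.** We show that a much larger $\sigma$ works, unless the encoder wastes capacity on fine detail. Put
$$k=\Big\lceil\frac1B\ln\frac{768\rho M}{\phi_0}\Big\rceil,\qquad\tau'=\frac{\phi_0}{768k},\qquad\sigma=\tau'\min\Big\{\frac1\beta,\frac{c_0}6\Big\},\qquad U=X+\sigma N .$$
Then $k\le K\Lambda$, so $\tau'$ and $\sigma$ are both at least $c\mathsf F/\Lambda^2$.

First suppose $I(Y;Z|U)\ge\tau'n$. Draw $X^\circ$ from $P_{X|U}$, independently of $(X,Y,Z)$ given $U$. The chain $X^\circ\to U\to X\to Y$ is a randomized encoder for the source $X^\circ\sim P_X$. It satisfies
$$I(X^\circ;Z)\le I(U;Z)=I(Y;Z)-I(Y;Z|U)\le mC-\tau'n .$$
We have $\mathbb E\|X-X^\circ\|_2^2\le2n\sigma^2$ and $|d(x,a)-d(x',a)|\le2\|x-x'\|_2/\sqrt n$. So its distortion with decoder $g$ is at most $D+3\sigma$. Lemma 3, applied to this encoder with $V=Z$, gives a gain of $c_0\tau'-3\sigma\ge c_0\tau'/2\ge c\mathsf F^3$.

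Now suppose $I(Y;Z|U)<\tau'n$. Let $Z^{(1)},\dots,Z^{(k)}$ be independent transmissions of $Y$. Consider one symbol with prior $p$. Using $\ln(1+\sum_b x_b)\le\sum_b\sqrt{x_b}$, its entropy given its $k$ outputs is at most
$$\sum_{a\ne b}\sqrt{p_ap_b}\,e^{-kB}\le Me^{-kB}.$$
Therefore
$$H(Y|U)\le kI(Y;Z|U)+mMe^{-kB}\le2n\phi_0/768 .$$
By Assumption 2,
$$\Gamma(\sigma)=h(U)-h(X)+I(X;Y|U)\le\beta n\sigma+H(Y|U)\le n\phi_0/256 .$$
Lemma 4 gives $\zeta(\sigma)\le\phi_0/64$. Lemma 5 gives (1) with coefficient
$$c\,\sigma\phi_0T^{-1/2}\ge c\,\mathsf F^{5/2}/\Lambda^3\ge c\,\mathsf F^3 .\qquad∎$$

## Appendix B: Proof of Theorem 3

Suppose some codecs have FR loss at least $\eta>0$ along a subsequence. Apply (1) and (2) with $u=(\gamma(\eta)/2L)^2$ and $\ell=\lceil un\rceil$. Along that subsequence,
$$\liminf\,\big[D_n-D_n^*(m_n)\big]\ge\gamma(\eta)^2/(4L).\tag{3}$$

**(a)** By (3), $\mathsf F_n\to0$. Fano's inequality, applied to each symbol, gives $H(Y|Z)=o(n)$. Lemma 3 with $V=Z$, together with (2), gives $\limsup c_0(mC-I(X;Z))/n\le Lu$ for every $u$. Since $I(X;Z)\le I(Y;Z)\le mC$, we obtain
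$$I(Y;Z)=mC-o(n).\tag{4}$$
Thus $H(Y)=mC+o(n)$.

**(b)** Fix $u$ and put $\ell=\lceil un\rceil$. Write
$$-\ln P(Y)=\ln\frac{P(Y|Z)}{P(Y)}-\ln P(Y|Z).$$
By (7), the first term is at most $mC+2n^{2/3}$ with probability $1-o(1)$. The second is nonnegative with mean $o(n)$. So $\mathcal G=\{-\ln P(Y)\le(m+\ell/2)C\}$ has probability $1-o(1)$.

The density of $P_{XY}$ with respect to $P_X\otimes P_Y$ is at most $1/P(Y)$. Lemma 1 therefore applies to $A=\mathbb E[X|Y]$, with $\nu$ the law of $A$. With (2), it gives $\mathbb E\,d(X,A)\ge D_n^*(m_n)-Lu-o(1)$. Let $u\to0$.

**(c)** Lower signal-to-noise ratios give degraded channels, so it suffices to treat $\omega'\in[\omega/2,\omega)$.

An optimal input at $\omega'$ has entropy at least $C(\omega/2)>0$. The inputs with this much entropy form a compact set, on which the single-symbol minimum mean squared error (MMSE) at $\omega$ is continuous and positive. The I-MMSE identity therefore gives
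$$C(\omega)-C(\omega')\ge c_1(\omega-\omega'),$$
with $c_1>0$ independent of $\omega'$.

Let $\Delta$ be the diameter of the codebook and $\mathsf F'$ the FR loss at $\omega'$. The MMSE of the transmitted vector at $\omega'$ is half the mean squared distance between two posterior samples. It is thus at most $m\Delta^2\mathsf F'/2$. By (4), I-MMSE, and monotonicity of the MMSE,
$$c_1m(\omega-\omega')-o(n)\le I_\omega(Y;Z)-I_{\omega'}(Y;Z)\le(\omega-\omega')\,m\Delta^2\mathsf F'/4 .$$
Hence $\mathsf F'\ge\eta_0:=2c_1/\Delta^2$ for large $n$.

Apply Theorem 1 at $\omega'$. Its constants are uniform on $[\omega/2,\omega]$, and at each length the optimal distortion at $\omega'$ is at least that at $\omega$. The argument for (3) gives the claim with $\delta_0=\gamma(\eta_0)^2/(4L)$. ∎

## Appendix C: Proofs of Lemmas 1 and 3

We first record bounds on the channel. Let
$$\mathcal E=\Big\{\sum_{i=1}^m\ln\frac{dW_{Y_i}}{dQ}(Z_i)\le mC+n^{2/3}\Big\}.$$
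Chebyshev's inequality given $Y$, and the definition of $\mathcal E$, yield
$$\mathbb P(\mathcal E^c)\le\rho v\theta,\tag{5}$$
$$\mathbb P\big((X,Y,Z)\in\cdot\,,\ \mathcal E\big)\le e^{mC+n^{2/3}}(P_{XY}\otimes Q^{\otimes m})(\cdot).\tag{6}$$

Let $V$ be generated from $Z$, and let $Q_V$ be its law when $Z\sim Q^{\otimes m}$. For $S=X$ or $S=Y$, let $\jmath=\ln\frac{dP_{SV}}{d(P_S\otimes P_V)}$. Choose a version for which $e^{\jmath}$ has $P_S$-integral at most $1$ at every value of $V$. Markov's inequality gives $(P_S\otimes Q_V)(\jmath>r)\le e^{-r}$. Also $\mathbb P(\jmath<-r)\le e^{-r}$. With (5) and (6), these give
$$\mathbb P(\jmath>mC+2n^{2/3})\le K\theta,\qquad\mathbb E\jmath^+\le I(S;V)+1 .\tag{7}$$

**Proof of Lemma 1.** Put $r=(m+\ell/2)C$ and $J=\lceil e^rn^{1/3}\rceil$. Write the density of $\mathbb P((X,A)\in\cdot,\mathcal G)$ with respect to $P_X\otimes\nu$ as $e^rw(x,a)$, where $0\le w\le1$. Let $p(x)=\mathbb P(\mathcal G|X=x)$.

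Draw $A_1,\dots,A_J$ independently from $\nu$. Given $X=x$, accept each $A_j$ independently with probability $w(x,A_j)$. The probability that none is accepted is at most
$$e^{-n^{1/3}p(x)}\le1-p(x)+e^{-n^{1/3}},$$
by convexity. Otherwise, the first accepted point has the law of $A$ given $X=x$ and $\mathcal G$. As $0\le d\le1$, its expected distortion is at most $\mathbb E[d(X,A)|X=x]+1-p(x)$. Hence some fixed set of $J$ points has nearest-neighbor distortion at most $\mathbb E\,d(X,A)+2\mathbb P(\mathcal G^c)+\theta$.

It remains to send the index in $m+\ell$ channel uses. Let $\imath$ be the information density of $m+\ell$ independent capacity-achieving inputs. By Feinstein's lemma [21], some code with $J$ words has maximal error probability at most
$$\mathbb P(\imath\le\ln J+n^{2/3})+e^{-n^{2/3}} .$$
Here $\imath$ has mean $(m+\ell)C$ and variance at most $(\rho+1)nv$. Since $\ell$ is admissible,
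$$\ln J+n^{2/3}\le r+2n^{2/3}\le(m+\ell)C-n^{2/3}.$$
So the error probability is at most $K\theta$, and an error adds at most $1$ to the distortion. ∎

**Proof of Lemma 3.** Put
$$d_0=\frac{e^{-2(\rho\ln M+\kappa+2)}}{2\pi e},\qquad q_0=\lceil d_0^{-1/2}\rceil,\qquad c_0=\frac{3d_0}{4\ln q_0}.$$
A ball of radius $\sqrt{nd_0}$ has volume at most $(2\pi ed_0)^{n/2}$. Write $d_V=d(X,a(V))$. By Assumption 1, (5), and (6),
$$\mathbb P(d_V\le d_0)\le\rho v\theta+e^{mC+n+\kappa n}(2\pi ed_0)^{n/2}\le K\theta .$$

Take $\jmath$ with $S=X$, and define
$$k=\big\lfloor(mC-\jmath^+)^+/\ln q_0\big\rfloor\le n .$$
Choose a uniformly random set of $k$ pixels. On this set, replace the entries of $a(V)$ by those of $X$, rounded to the midpoints of $q_0$ equal intervals. Call the result $A$.

To define $\nu$, draw $V\sim P_V$, draw $k$ uniformly from $\{0,\dots,n\}$, and draw the set and the $k$ rounded values uniformly. Relative to the product of $P_X$ and this experiment, the true joint law has density at most
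$$(n+1)\,e^{\jmath}q_0^{\,k}\le(n+1)\,e^{\max\{\jmath,\,mC\}} .$$
On $\mathcal G=\{\jmath\le mC+2n^{2/3}\}$, this is at most $e^{mC+3n^{2/3}}\le e^{(m+\ell/2)C}$. By (7) and Lemma 1, $D^*(m+\ell)\le\mathbb E\,d(X,A)+K\theta$.

Each replaced pixel has squared error at most $d_0/4$. Therefore
$$\mathbb E\,d_V-\mathbb E\,d(X,A)\ge\mathbb E\Big[\frac kn\Big(d_V-\frac{d_0}4\Big)\Big]\ge\frac{3d_0}4\,\frac{\mathbb Ek}n-\mathbb P(d_V\le d_0).$$
Finally, (7) gives $\mathbb Ek\ge(mC-I(X;V)-1)/\ln q_0-1$. Combining these bounds proves the lemma. ∎

## Appendix D: Proofs of Lemmas 4 and 5

We use three standard facts. Let $S\in[0,1]^n$ be jointly distributed with $Y$, and let $b_t$ be an independent standard Brownian motion in $\mathbb R^n$. Let $\mathcal F_t$ be generated by $Y$ and $(uS+b_u)_{u\le t}$. Put
$$S_t=\mathbb E[S|\mathcal F_t],\qquad\mu_S(t)=\mathbb E\|S-S_t\|_2^2 .$$
Given $Y$, the last observation $tS+b_t$ is sufficient for $S$, so this agrees with the earlier definition of $\mu_A$. The function $\mu_S$ is nonincreasing and at most $\min\{n/4,n/t\}$.

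*Innovations theorem* [12]. The process $w_t=b_t+\int_0^t(S-S_u)\,du$ is a standard $\mathcal F_t$-Brownian motion.

*I-MMSE identity* [13].
$$I(S;\sqrt t\,S+N\,|\,Y)=\frac12\int_0^t\mu_S(u)\,du .\tag{8}$$

*Gebelein's inequality* [14]. Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\epsilon\mathbf I$, where $0\le\epsilon<1$. For square-integrable vector functions with $\mathbb E\varphi_2(G')=0$,
$$|\mathbb E\langle\varphi_1(G),\varphi_2(G')\rangle|\le\epsilon\,\|\varphi_1(G)\|_{L^2}\|\varphi_2(G')\|_{L^2}.$$

**Proof of Lemma 4.** Take $S=X$ and $r=\sigma^{-2}$. Define
$$\bar X=S_r,\qquad G=\sqrt r\int_r^\infty\frac{dw_t}t .$$
By the innovations theorem, $G$ is standard Gaussian and independent of $\mathcal F_r$. Since $b$ is independent of $X$,
$$\mathbb E\langle X-\bar X,\sigma G\rangle=\mathbb E\langle X,\sigma G\rangle=\int_r^\infty\frac{\mu_X(t)}t\,dt .$$
The integrals converge in $L^2$ because $\mu_X(t)\le n/t$. Put $\psi(t)=n/t-\mu_X(t)\ge0$. Then
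$$n\zeta(\sigma)=r\Big[\mu_X(r)+\frac nr-2\int_r^\infty\frac{\mu_X(t)}t\,dt\Big]\le2r\int_r^\infty\frac{\psi(t)}t\,dt .\tag{9}$$

By (8), for every $r'>r$,
$$\frac12\int_r^{r'}\psi(t)\,dt=h(X+r^{-1/2}N|Y)-h(X+r'^{-1/2}N|Y)\le\Gamma(\sigma).$$
Since $r/t\le1$ in (9), we obtain $n\zeta(\sigma)\le4\Gamma(\sigma)$.

For the last claim, integrate the right side of (9) against $dr/r$ over $[1,e^{2u}]$. By Tonelli's theorem, the result is at most $2\int_1^\infty\psi\le4\Gamma(1)$. Hence some $\sigma\in[e^{-u},1]$ has $n\zeta(\sigma)\le2\Gamma(1)/u$. Finally, $h(X|Y)\ge-\kappa n-m\ln M$ and $h(X+N|Y)\le\frac n2\ln(4\pi e)$, so $\Gamma(1)\le Kn$. ∎

**Proof of Lemma 5.** Write $\phi=\phi(T)$ and assume $\phi>0$, since the claim is otherwise trivial.

*Step 1: a Gaussian vector correlated with the reconstruction.* Choose $s\le T/2$ with $2s\,\mu_A(2s)\ge\phi n/2$. Apply the innovations theorem to $S=A=g(Z)$, with a fresh Brownian motion, and define
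$$\bar A=S_s,\qquad G'=(w_{2s}-w_s)/\sqrt s .$$
Then $G'$ is standard Gaussian and independent of $(Y,\bar A)$, and $\mathbb E[A|Y,\bar A]=\bar A$. Moreover,
$$\mathbb E\langle G',A-\bar A\rangle=\frac1{\sqrt s}\int_s^{2s}\mu_A(t)\,dt\ge\frac{\phi n}{4\sqrt s},\qquad\mathbb E\|A-\bar A\|_2^2\le\frac{\phi n}s .\tag{10}$$

*Step 2: the new coupling.* Take $(\bar X,G)$ from Lemma 4. Under the original law $\mathbb P_0$, the tuples $(\bar X,G,X)$ and $(\bar A,G',Z)$ are independent given $Y$. Thus $G$, $G'$, and $\mathcal C=(Y,\bar X,\bar A)$ are mutually independent.

Put $\epsilon^2=\min\{C,1\}\,\ell/(4n)\le1/4$. Let $\mathcal L(G,G')$ be the density of a standard Gaussian pair with cross-covariance $\epsilon\mathbf I$, relative to an independent pair. Define $d\mathbb P_\epsilon=\mathcal L\,d\mathbb P_0$.

Averaging $\mathcal L$ over either argument gives $1$. So the laws of $(Y,\bar X,G,X)$, of $(Y,\bar A,G',Z)$, and of $\mathcal C$ are unchanged. Under $\mathbb P_\epsilon$, the pair $(G,G')$ is independent of $\mathcal C$. Given $(\mathcal C,G,G')$, the variables $X$ and $Z$ remain independent, with their original conditional laws given $(Y,\bar X,G)$ and $(Y,\bar A,G')$, respectively.

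*Step 3: the gain in distortion.* The second moments of $X$ and $A$ do not depend on $\epsilon$. Neither do their conditional means given $\mathcal C$, which are $\bar X$ and $\bar A$. At $\epsilon=0$, $X$ and $A$ are independent given $\mathcal C$. Hence
$$\mathbb E_\epsilon\,d(X,A)=D-\frac2n\,\mathbb E_\epsilon\langle X-\bar X,A-\bar A\rangle .$$
Write $X-\bar X=\sigma G+R$. By hypothesis, $\mathbb E\|R\|_2^2\le\sigma^2\phi n/64$. Since $\mathbb E_\epsilon[G|\mathcal C,G',Z]=\epsilon G'$, (10) gives
$$\mathbb E_\epsilon\langle\sigma G,A-\bar A\rangle\ge\frac{\epsilon\sigma\phi n}{4\sqrt s}.$$
Given $\mathcal C$, apply Gebelein's inequality to $\mathbb E_0[R|\mathcal C,G]$ and $\mathbb E_0[A-\bar A|\mathcal C,G']$. With Cauchy–Schwarz and (10), this gives
$$|\mathbb E_\epsilon\langle R,A-\bar A\rangle|\le\epsilon\,\frac{\sigma\sqrt{\phi n}}8\sqrt{\frac{\phi n}s}=\frac{\epsilon\sigma\phi n}{8\sqrt s}.$$
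Therefore
$$\mathbb E_\epsilon\,d(X,A)\le D-\frac{\epsilon\sigma\phi}{4\sqrt T}.\tag{11}$$

*Step 4: the cost in rate.* Under $\mathbb P_\epsilon$, the variable $\ln\mathcal L$ has mean $-\frac n2\ln(1-\epsilon^2)\le n\epsilon^2$ and variance $n\epsilon^2$. Let
$$\mathcal G=\mathcal E\cap\{\ln\mathcal L\le n\epsilon^2+n^{2/3}\}.$$
The law of $(Y,Z)$ is unchanged, so (5) and Chebyshev's inequality give $\mathbb P_\epsilon(\mathcal G^c)\le K\theta$. Let $\nu$ be the law of $g(Z)$ when $Z\sim Q^{\otimes m}$. By (6),
$$\mathbb P_\epsilon\big((X,A)\in\cdot\,,\ \mathcal G\big)\le e^{mC+n\epsilon^2+2n^{2/3}}(P_X\otimes\nu)(\cdot).$$
The exponent is at most $(m+\ell/2)C$, because $n\epsilon^2\le\ell C/4$ and $2n^{2/3}\le\ell C/5$. Lemma 1 and (11) complete the proof. ∎
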